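\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\li}[1]{{L_{#1}^*}^{-1}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\title{Nonadditivity of least concave majorants, with applications to the sharpness of the Rio--Pinelis quantile bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rio--Pinelis bound on a quantile of $X_1+\dots+X_n$ is the sum of the inverse Legendre--Fenchel transforms of the log-moment generating functions of the summands. We ask by what factor it can be lowered, at all high levels and under arbitrary dependence, for the most favorable marginal laws. Assume that $\E\exp\{c(X_j)_+^\alpha\}<\infty$ for some $c>0$, where $\alpha\ge1$, and that some $X_j$ is unbounded above. Let $p=\alpha/(\alpha-1)$. The supremum of the possible factors is shown to be
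\[
\sup_{0<x<1}\frac{(1-x^n)(1-x^p)}{(1-x)(1-x^{np})}
\]
if $n\le2$, if $\alpha=1$, or if $n$ is large enough in terms of $\alpha$. In all cases it is determined within the factor $e/2$. For sub-Gaussian summands it equals $(1+\sqrt2)/2$ when $n=2$, and it tends to $2$ as $n\to\infty$. The exponent in the corresponding tail bound can be improved by at most the factor $\min(n,p^\alpha)$. This is optimal for $\alpha=1$, and also in the limit $n\to\infty$.
\end{abstract}

\tableofcontents

\section{Nonadditivity of least concave majorants}

Fix a natural number $n$ and some $p\in(1,\infty]$, and put $\gamma:=1-1/p$. Call a tuple of nondecreasing functions $q_1,\dots,q_n\colon[0,\infty)\to[0,\infty)$ \emph{admissible} if their sum is unbounded and is $O(u^\gamma)$ as $u\to\infty$. Write $\hat f$ for the least concave majorant of a function $f$ on $[0,\infty)$, and let
\[
q:=q_1+\dots+q_n,\qquad F:=\hat q_1+\dots+\hat q_n .
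\]
For $u>0$ one has $\hat q_j(u)=\inf_{t>0}(u+L_j(t))/t$, where $L_j(t):=\sup_{w\ge0}[tq_j(w)-w]$. So, by \cite[Theorem~1.1 and Propositions~1.4, 1.5]{P13}, $F$ is the inverse of the Legendre--Fenchel transform of the H\"older convolution of $L_1,\dots,L_n$.

Clearly $F\ge q$. The largest gap that can persist at all high levels is
\[
C(n,p):=\sup\ \liminf_{u\to\infty}\frac{F(u)}{q(u)},
\]
where the supremum is over all admissible tuples. Section~\ref{prob} shows that this is also the factor by which the Rio--Pinelis bound can be improved. With the convention $x^\infty:=0$ for $0<x<1$, define
\[
\La(n,p):=\sup_{0<x<1}\frac{(1-x^n)(1-x^p)}{(1-x)(1-x^{np})}.
\]

\begin{theorem}\label{th:main}
For all $n$ and $p$,
\begin{equation}\label{eq:main}
\La(n,p)\le C(n,p)\le\frac{np}{n+p-1},
\end{equation}
where the last expression means $n$ if $p=\infty$. Moreover,
\[
C(n,p)=\La(n,p)
\]
if $n\le2$, if $p=\infty$, or if $n\ge n_0(p)$, where $n_0(p)<\infty$ depends only on $p$.
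\end{theorem}

The formula for $\La$ is symmetric in $n$ and $p$, although these parameters play different roles. In particular,
\[
\La(n,\infty)=n,\qquad \La(n,2)=\max_{0<x<1}\frac{1+x}{1+x^n},\qquad \La(2,2)=\frac{1+\sqrt2}2 .
\]
For fixed $p<\infty$, the theorem and \eqref{eq:asy} below give
\[
C(n,p)=p-\frac{p(p-1)}2\,\frac{\ln n+O(1)}n .
\]

We do not compute $n_0(p)$, and we leave open whether $C(n,p)=\La(n,p)$ for $3\le n<n_0(p)$. However, the two bounds in \eqref{eq:main} always differ by a factor of at most $e/2$. To see this for $p<\infty$, take $x=e^{-t}$ with $t=2/(n+p-1)$, and use the inequalities $\frac{1-x^n}{1-x}\ge ne^{-(n-1)t/2}$ and $1-x^p\ge pte^{-pt/2}$.

The lower bound in \eqref{eq:main} comes from $n$ staircases that take turns to jump.

\begin{proposition}\label{prop:stairs}
Take $r>1$ and $N\in\mathbb Z\cup\{-\infty\}$. With $\max\emptyset:=0$, let
\[
q_j(u):=\max\{r^{\gamma k}\colon k\in\mathbb Z,\ k\ge N,\ k\equiv j\ (\mathrm{mod}\ n),\ r^k\le u\}.
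\]
This tuple is admissible, and $F\ge\la_rq$ on $[0,\infty)$, where
\[
\la_r:=\sum_{i=0}^{n-1}r^{-i/p}\Big/\sum_{i=0}^{n-1}r^{-i}.
\]
Also, $\sup_{r>1}\la_r=\La(n,p)$.
\end{proposition}

The matching upper bound for large $n$ rests on the next inequality, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:key}
Let $p<\infty$, let $n$ be large enough in terms of $p$, and write $\La:=\La(n,p)$. Then there are a number $c>0$ and a convex function $\phi\colon\R\to[0,\infty)$ such that
\begin{equation}\label{eq:key}
c\,(ph-v)\le\frac Hn\,\phi\Big(p-\frac VH\Big)-h\,\phi\Big(p-\frac vh\Big)
\end{equation}
for all positive $h,v,H,V$ satisfying
\begin{equation}\label{eq:hyp}
V\ge\La H\quad\text{and}\quad\frac{1-e^{-v}}{1-e^{-h}}\ge\La\,\frac{1-e^{-V}}{1-e^{-H}}.
\end{equation}
\end{proposition}

Here is how Proposition~\ref{prop:key} will be used. An admissible tuple will be encoded by a sequence of steps $(h_k,v_k)$, with $v_k$ at most $ph_k$ on average. The pair $(H_k,V_k)$ will be the sum of the steps in a window ending at $k$, and each step will lie in $n$ windows. Staircases correspond to $(h,v,H,V)=(t,pt,nt,npt)$, which explains the formula for $\La$. In general the steps are unequal and the functions may jump in any order. Even so, by Jensen's inequality, the right-hand sides of \eqref{eq:key} have partial sums that are bounded above.

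\begin{proof}[Proof of Proposition~\ref{prop:stairs}]
Admissibility is clear. First let $N=-\infty$. Then $\hat q_j$ interpolates $u^\gamma$ linearly at the nodes $r^k$ with $k\equiv j$. The chord over $[r^{k-n},r^k]$ has slope $m_k=m_0r^{-k/p}$, and $F$ has slope $m_k+\dots+m_{k+n-1}$ on $(r^{k-1},r^k)$. Hence
\[
F(r^k)-F(r^{k-1})=m_kr^k(1-r^{-1})\sum_{i=0}^{n-1}r^{-i/p}=\la_rm_k(r^k-r^{k-n}),
\]
which is $\la_r$ times the jump of $q$ at $r^k$. Since $F(0+)=q(0+)=0$, we get $F(r^k)=\la_rq(r^k)$ for all $k$. Between the nodes $q$ is constant and $F$ increases, so $F\ge\la_rq$.

Now let $N$ be finite. For $u<r^N$ we have $q(u)=0$. For $u\ge r^N$ it is enough to check that the truncation does not decrease $\hat q_j(u)-\la_rq_j(u)$. Let $r^k$ be the first node of $q_j$ that is retained. Nothing changes if $u\ge r^k$. Otherwise $r^{k-n}\le u<r^k$. The new value is then $ur^{(\gamma-1)k}$, and, as $\la_r\ge1$, the old one is at most $m_k(u-r^{k-n})\le ur^{(\gamma-1)k}$.

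For the last assertion, put $x=r^{-1/p}$ if $p<\infty$, and let $r\to\infty$ if $p=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{prop:stairs} gives $C(n,p)\ge\La(n,p)$.

Suppose that $F\ge\theta nq$ near $\infty$ for some $\theta>1$. Since $F\le n\hat q$, we have $q\le\hat q/\theta+\mathrm{const}$ everywhere. Hence $\hat q\le\hat q/\theta+\mathrm{const}$, which is impossible for unbounded $q$. So $C(n,p)\le n$, and this settles the cases $n=1$ and $p=\infty$.

From now on, let $n\ge2$, $p<\infty$ and $1<\la<C(n,p)$. Take an admissible tuple with $\liminf F/q>\la$.

\smallskip
\emph{Step 1: reduction to polygons.}
Replace $q_j$ by $q_j+\ep q+1$, round its values up to integer powers of $1+\ep$, and pass to the right-continuous version. For small $\ep>0$ we still have $\liminf F/q>\la$. Each $q_j$ is now an unbounded step function which is $o(u)$ and has finitely many jumps on bounded sets.

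It follows that $\hat q_j$ is piecewise linear, with positive and strictly decreasing slopes. Its corners tend to $\infty$, and $\hat q_j=q_j$ at each of them. Indeed, count $0$ as a corner; the corner after $a$ is then the largest maximizer of $(q_j(b)-q_j(a))/(b-a)$ over $b>a$.

List the corners of all the $\hat q_j$, with multiplicities, in one nondecreasing sequence $(b_k)$. For $b_k>0$, let $k^-$ and $k^+$ be the indices of the previous and the next corner of the same function. Let $m_k$ be the slope of that function on $(b_{k^-},b_k)$. Put
\[
A_k:=\{i\colon i^-<k\le i\},\qquad M_k:=\sum_{i\in A_k}m_i .
\]
The set $A_k$ has $n$ elements, and $A_{k+1}$ is obtained from it by replacing $k$ with $k^+$. Therefore
\begin{equation}\label{eq:M}
F(b_k)-F(b_{k-1})=M_k(b_k-b_{k-1}),\qquad M_k-M_{k+1}=m_k-m_{k^+}>0 .
\end{equation}
Let $\Gamma_k:=q(0)+\sum_{i\le k,\ b_i>0}m_i(b_i-b_{i^-})$. Then $\Gamma_k\le q(b_k)$ and
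\[
F(b_k)-\Gamma_k=\sum_{i\in A_{k+1}}m_i(b_k-b_{i^-}).
\]
The sequence $F(b_k)-\la\Gamma_k$ tends to $\infty$, so infinitely many of its terms are no greater than all later terms. Choose such a term far enough out, and renumber so that its index is $0$. Then $b_{k^-}>0$ for all $k\ge1$, and
\begin{equation}\label{eq:I0}
I:=\sum_{i\in A_1}m_i(b_0-b_{i^-})>0 .
\end{equation}
Moreover, $G_k(b)\ge0$ for all $k\ge1$, where
\[
G_k(z):=\sum_{i=1}^k\big[M_i(z_i-z_{i-1})-\la m_i(z_i-z_{i^-})\big].
\]

\smallskip
\emph{Step 2: two recurrences.}
Put $x_k:=y_k:=b_k$ for $k\le0$. For $k\ge1$, let $x_k\ge x_{k-1}$ and $y_k\ge y_{k-1}$ be the least solutions of
\begin{equation}\label{eq:rec}
M_k(x_k-x_{k-1})=m_k(x_k-x_{k^-}),\qquad M_k(y_k-y_{k-1})=\la m_k(y_k-y_{k^-}).
\end{equation}
The $x_k$ exist because $M_k>m_k$.

We claim that the $y_k$ exist and that $y_k\le b_k$. For $l>k\ge1$, by \eqref{eq:M}, the coefficient of $z_k$ in $G_l(z)$ is at most
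\[
M_k-M_{k+1}-\la m_k+\la m_{k^+}=(1-\la)(m_k-m_{k^+})<0 .
\]
Suppose that $b_1,\dots,b_{k-1}$ have been lowered to $y_1,\dots,y_{k-1}$. Then $G_{k-1}=0$, and still $G_k\ge0$. So the $k$th summand of $G_k$ is nonnegative at $z_k=b_k$. It is nonpositive at $z_k=y_{k-1}$, and hence it vanishes somewhere in $[y_{k-1},b_k]$. This proves the claim.

By \eqref{eq:rec}, the sum $\sum_{i\in A_{k+1}}m_i(x_k-x_{i^-})$ does not depend on $k\ge0$. Hence $M_{k+1}x_k\ge I$. On the other hand, the $\hat q_j$ are concave and nonnegative, so $M_{k+1}b_k\le F(b_k)=O(b_k^\gamma)$. Consequently,
\begin{equation}\label{eq:xy}
y_k\le b_k=O(x_k^p)\quad\text{and}\quad x_k\to\infty .
\end{equation}
Introduce
\[
h_k:=\ln\frac{x_k}{x_{k-1}},\quad v_k:=\ln\frac{y_k}{y_{k-1}},\quad H_k:=\sum_{k^-<i\le k}h_i,\quad V_k:=\sum_{k^-<i\le k}v_i .
\]
Then \eqref{eq:xy} yields
\begin{equation}\label{eq:growth}
\sum_{k=1}^Nh_k\to\infty,\qquad\sum_{k=1}^Nv_k\le p\sum_{k=1}^Nh_k+O(1).
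\end{equation}

For $k\ge1$ we have $h_k=0$ exactly when $x_{k-1}=x_{k^-}$, and $v_k=0$ exactly when $y_{k-1}=y_{k^-}$. By induction, $h_k$ and $v_k$ vanish for the same $k$. If they do not vanish, then \eqref{eq:rec} gives $M_k>\la m_k$ and
\[
e^{h_k}=1+\frac{m_k(1-e^{h_k-H_k})}{M_k-m_k},\qquad e^{v_k}=1+\frac{\la m_k(1-e^{v_k-V_k})}{M_k-\la m_k},
\]
as well as
\begin{equation}\label{eq:cross}
\frac{1-e^{-v_k}}{1-e^{-h_k}}=\la\,\frac{1-e^{-V_k}}{1-e^{-H_k}} .
\end{equation}
The first two formulas show by induction that $v_k\ge h_k$. Thus $V_k\ge H_k$, and \eqref{eq:cross} gives $1-e^{-v_k}\ge\la(1-e^{-h_k})\ge1-e^{-\la h_k}$. So
\begin{equation}\label{eq:apriori}
v_k\ge\la h_k\quad\text{for all }k\ge1 .
\end{equation}

Let $K:=\{k\ge1\colon h_k>0,\ k^-\ge0\}$. This set omits only finitely many $k\ge1$ with $h_k>0$. Note that each $i\ge1$ lies in exactly $n$ of the windows $(k^-,k]$, namely those with $k\in A_i$.

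\smallskip
\emph{Step 3: the upper bound in \eqref{eq:main}.}
Take $k\in K$ and drop the subscript. We have $v>h$, $H>h$ and $V\ge v+H-h$. The function $(1-e^{-t})/t=\int_0^1e^{-ts}\,ds$ is log-convex. So \eqref{eq:cross} implies
\[
\la\le\frac{(1-e^{-v})(1-e^{-H})}{(1-e^{-h})(1-e^{-(v+H-h)})}\le\frac{vH}{h(v+H-h)} .
\]
In other words, $(v/h,H/h)$ lies in the convex set
\[
\{(s,w)\in(1,\infty)^2\colon\ln(1-1/s)+\ln(1-1/w)\ge\ln(1-1/\la)\}.
\]
Average these points over $k\in K\cap[1,N]$, with weights proportional to $h_k$. By \eqref{eq:growth} and the count of windows, the coordinates of the average are at most $p+o(1)$ and $n+o(1)$. Hence $(1-1/p)(1-1/n)\ge1-1/\la$, that is, $\la\le np/(n+p-1)$.

\smallskip
It remains to rule out $\la=\theta\La(n,p)$ with $\theta>1$ when $n=2$ or $n$ is large.

\smallskip
\emph{Step 4: $n=2$.}
Write $A_{k+1}=\{k^+,i\}$, and let $\xi_k:=x_k-x_{i^-}$ and $\zeta_k:=y_k-y_{i^-}$. By \eqref{eq:I0}, $\xi_0=\zeta_0>0$. If $k^-=k-1$, then $h_k=0$ and $(\xi_k,\zeta_k)=(\xi_{k-1},\zeta_{k-1})$. Otherwise $h_k>0$ and, with $z:=M_k/m_k-1>0$,
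\[
\xi_k=x_k-x_{k-1}=\frac{\xi_{k-1}}z,\qquad\zeta_k=\frac{\zeta_{k-1}}{(1+z)/\la-1}.
\]
For every $z>0$ one has $1+z\le\La(2,p)(1+z^p)$, and so $(1+z)/\la-1\le z^p/\theta$. Thus $\zeta_k/\xi_k^p$ is multiplied by at least $\theta$ whenever $h_k>0$. But $\zeta_k\le y_k=O(x_k^p)$. Therefore $1-e^{-h_k}=\xi_k/x_k$ decays geometrically along the indices with $h_k>0$. Hence $\sum h_k<\infty$, contrary to \eqref{eq:growth}.

\smallskip
\emph{Step 5: large $n$.}
For $k\in K$, the quadruple $(h_k,v_k/\theta,H_k,V_k/\theta)$ satisfies \eqref{eq:hyp}. This follows from \eqref{eq:cross}, \eqref{eq:apriori} and the inequalities $(1-e^{-s})/\theta\le1-e^{-s/\theta}\le1-e^{-s}$ for $s\ge0$. By Jensen's inequality,
\[
H_k\,\phi\Big(p-\frac{V_k}{\theta H_k}\Big)\le\sum_{k^-<i\le k,\ h_i>0}h_i\,\phi\Big(p-\frac{v_i}{\theta h_i}\Big).
\]
Sum \eqref{eq:key} over $k\in K\cap[1,N]$. Since $\phi\ge0$ and each $i$ lies in $n$ windows, we obtain $\sum_{k=1}^N(ph_k-v_k/\theta)\le O(1)$. This again contradicts \eqref{eq:growth}.
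\end{proof}

Geometric sequences dealt out cyclically, as in Proposition~\ref{prop:stairs}, are familiar extremizers in scheduling; see e.g.\ L\'opez-Ortiz, Angelopoulos and Hamel \cite{LAH}, where a different quantity is optimized.

\section{Applications to quantiles of sums}\label{prob}

For a random variable $X$ with $\E e^{tX}<\infty$ for some $t>0$, let $L_X(t):=\ln\E e^{tX}$. The inverse of the Legendre--Fenchel transform of $L_X$ is
\[
\li X(u)=\inf_{t>0}\frac{u+L_X(t)}t\qquad(u>0);
\]
see \cite[Propositions~1.4, 1.5]{P13}.

Put $\alpha:=1/\gamma\in[1,\infty)$. Let $\mathcal M(n,p)$ be the set of all $n$-tuples of laws on $\R$ such that $\exp(cx_+^\alpha)$ is integrable under each law for some $c>0$, and at least one of the laws has support unbounded above. The case $p=2$ is that of sub-Gaussian right tails. The case $p=\infty$ is the integrability assumption of \cite{P13}.

A \emph{coupling} of such a tuple is any random vector $(X_1,\dots,X_n)$ with these marginal laws. Write
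\[
S:=X_1+\dots+X_n,\qquad B(u):=\li{X_1}(u)+\dots+\li{X_n}(u).
\]
The Rio--Pinelis bound \cite[Corollary~2.2]{P13} states that, for every coupling,
\begin{equation}\label{eq:RP}
\P(S>B(u))\le e^{-u}.
\end{equation}

Let $q_X(u):=\min\{x\colon\P(X>x)\le e^{-u}\}$ for $u>0$, and let $\EE$ be a standard exponential random variable. The \emph{comonotone} coupling is $(q_{X_1}(\EE),\dots,q_{X_n}(\EE))$. For this coupling, $q_S=\sum_jq_{X_j}$.

The next theorem shows that $C(n,p)$ is the exact limit to lowering the threshold in \eqref{eq:RP}.

\begin{theorem}\label{th:quant}\
\begin{enumerate}
\item[(i)] Let $\la>C(n,p)$. For every tuple in $\mathcal M(n,p)$ there are arbitrarily large $u$ at which the comonotone coupling satisfies
\[
\P(S>B(u)/\la)>e^{-u}.
\]
\item[(ii)] Let $0<\la<C(n,p)$. Then there are a tuple in $\mathcal M(n,p)$, of laws on $[0,\infty)$, and a number $u_0\ge0$ such that every coupling satisfies
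\begin{equation}\label{eq:better}
\P(S>B(u)/\la)\le e^{-u}\quad\text{for all }u>u_0 .
\end{equation}
If $\la<\La(n,p)$, one can take $u_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the admissible tuple $q_j(u):=q_{X_j}(\max(u,1))-q_{X_j}(1)$, and let $c_0:=\sum_jq_{X_j}(1)$. The variable $X_j$ is stochastically dominated by $q_j(\EE)+q_{X_j}(1)$. So Lemma~\ref{lem} gives, for every $\theta>1$ and all large $u$,
\begin{equation}\label{eq:transfer}
B(u)\le c_0+F(\theta u),\qquad q_S(u)=c_0+q(u),
\end{equation}
where $S$ is the comonotone sum. Since $F(\theta u)\le\theta F(u)$, it follows that $\liminf B/q_S\le C(n,p)$. Hence $B(u)/\la<q_S(u)$ for arbitrarily large $u$.

(ii) Take $\la'>\la$ and an admissible tuple with $F\ge\la'q$ near $\infty$. Let $X_j$ have the law of $q_j(\EE)$. By Lemma~\ref{lem} and the union bound, for every coupling and all $w\ge0$,
\begin{equation}\label{eq:union}
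B\ge F\quad\text{and}\quad\P(S>q(w))\le ne^{-w}.
\end{equation}
Put $w:=u+\ln n$ and $u_1:=\la\ln n/(\la'-\la)$. If $u\ge u_1$ and $F(w)\ge\la'q(w)$, then concavity gives
\[
q(w)\le\frac wu\,\frac{F(u)}{\la'}\le\frac{B(u)}\la .
\]
This proves \eqref{eq:better}. If $\la<\La(n,p)$, use Proposition~\ref{prop:stairs} with $\la'=\la_r>\la$ and $r^N>u_1+\ln n$. Then $F\ge\la'q$ everywhere, and for $u<u_1$ we have $q(w)=0\le B(u)/\la$.
\end{proof}

For example, there are two nonnegative, unbounded, sub-Gaussian laws for which the threshold in \eqref{eq:RP} can be divided by $1.2$, at every level and under every dependence. There are no such laws for the factor $1.21$.

The proof of \eqref{eq:RP} combines Markov's inequality with the bound $\li S\le B$, which comes from H\"older's inequality. In the examples above, the loss already occurs in the H\"older step. Indeed, \eqref{eq:better} with $u_0=0$ says that $S$ is stochastically dominated by $B(\EE)/\la$. Since $B$ is concave, Lemma~\ref{lem} then gives $\li S(u)\le(1+o(1))B(u)/\la$ as $u\to\infty$, uniformly over couplings. Unequal marginals are essential here: if all the marginals coincide, the case $n=1$ of Theorem~\ref{th:quant}(i) excludes every factor $\la>1$.

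One can also keep the threshold in \eqref{eq:RP} and try to improve the exponent.

\begin{theorem}\label{th:exp}
For $\kappa>0$, consider the inequality
\begin{equation}\label{eq:kappa}
\P(S>B(u))\le e^{-\kappa u}\quad\text{for all large }u .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:kappa} holds for the comonotone coupling of a tuple in $\mathcal M(n,p)$, then $\kappa\le n$. If $p<\infty$, then also $\kappa\le p^\alpha$.
\item[(ii)] If $\kappa<n$, then \eqref{eq:kappa} holds for all couplings of some tuple in $\mathcal M(n,\infty)$. If $p<\infty$, $\kappa<p^\alpha$ and $n$ is large enough in terms of $p$ and $\kappa$, then it holds for all couplings of some tuple in $\mathcal M(n,p)$.
\end{enumerate}
\end{theorem}

For sub-Gaussian summands, the optimal bound on $\kappa$ that is independent of $n$ is thus $4$.

\begin{proof}
(i) Use the tuple $(q_j)$ from the proof of Theorem~\ref{th:quant}(i), and take $0<\kappa'<\kappa$. Inequality \eqref{eq:kappa} means that $q_S(\kappa u)\le B(u)$. So, by \eqref{eq:transfer},
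\begin{equation}\label{eq:dil}
q(\kappa'u)\le F(u)\quad\text{for all large }u .
\end{equation}

Suppose that $q(w)\le c+mw$ for all $w\ge0$. Since $\sum_jq_j(w_j)\le q(\sum_jw_j)$, we have $\sum_j\sup_w[q_j(w)-mw]\le c$, and hence $F(u)\le c+mnu$. This shows that $F(u)\le\hat q(nu)$ for $u>0$. By \eqref{eq:dil}, there is then a constant $u_2>0$ such that $q(u)\le\hat q(nu/\kappa'+u_2)$ for all $u\ge0$. The right-hand side is concave, so it also majorizes $\hat q(u)$. Being concave, nondecreasing and unbounded, $\hat q$ is strictly increasing. Therefore $\kappa'\le n$.

Next let $p<\infty$, and suppose that $\kappa'>p^\alpha$. The function
\[
u\int_u^\infty\frac{q_j(w)}{w^2}\,dw=q_j(0+)+\int_{(0,\infty)}\min(1,u/w)\,dq_j(w)
\]
is a concave majorant of $q_j$. So $F(u)\le G(u):=u\int_u^\infty q(w)w^{-2}\,dw$, and $G(u)=O(u^\gamma)$. Let $g(s):=G(e^s)-q(e^s)$. This is the almost everywhere derivative of the locally Lipschitz function $s\mapsto G(e^s)$. Since $q$ is nondecreasing and unbounded, $g$ has a positive lower bound on every compact interval. With $\tau:=\ln\kappa'$, inequality \eqref{eq:dil} gives, for some $s_0$,
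\[
g(s)\ge G(e^s)-G(e^{s-\tau})=\int_0^\tau g(s-w)\,dw\quad\text{for all }s\ge s_0 .
\]
As $e^{-\gamma\tau}<1/p=1-\gamma$, there are $\beta>\gamma$ and $\ep\in(0,\tau)$ with $\int_\ep^\tau e^{-\beta w}\,dw\ge1$. The bound $g(s)\ge ce^{\beta s}$ holds on $[s_0-\tau,s_0]$ for some $c>0$, and the last display extends it to all $s\ge s_0$, in steps of length $\ep$. This contradicts $g(s)=O(e^{\gamma s})$.

(ii) Take the staircases of Proposition~\ref{prop:stairs} with $N=-\infty$, and let $X_j$ have the law of $q_j(\EE)$. By \eqref{eq:union}, it suffices to obtain \eqref{eq:dil} for some $\kappa'>\kappa$. We have $c_r(u/r)^\gamma\le q(u)\le c_ru^\gamma$, where $c_r:=\sum_{i=0}^{n-1}r^{-\gamma i}$.

If $p=\infty$, then $F(u)=nu$. So \eqref{eq:dil} holds with $\kappa'=n/c_r$, which tends to $n$ as $r\to\infty$. If $p<\infty$, then $F(u)\ge\la_rc_r(u/r)^\gamma$. So \eqref{eq:dil} holds with $\kappa'=\la_r^\alpha/r$, which tends to $p^\alpha$ if first $n\to\infty$ and then $r\downarrow1$.
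\end{proof}

The bound $\li S\le B$ is due to Rio \cite[Lemma~2.1]{Rio} for two centered summands. Pinelis \cite{P13} derived its general form from an identity for the H\"older convolution. The quantity $\li X(u)$ is also the entropic value-at-risk of Ahmadi-Javid \cite{AJ}.

The closest earlier result known to us is that of Delbaen \cite{Del}. He showed, for bounded variables at a fixed level, that the entropic value-at-risk is not additive over comonotone summands, and he placed it between two comonotone-additive functionals. Theorems~\ref{th:main} and~\ref{th:quant} measure how much of this nonadditivity can persist at all high levels.

In \cite{P14}, Pinelis embedded $\li X$ in a family of subadditive quantile bounds, the smallest of which is the expected shortfall. He showed that these bounds are close to the high quantiles of a single variable when its tail is light and regular enough. No regularity is assumed in the present paper. Sharpness under arbitrary dependence in a different regime, with the level fixed and $n\to\infty$, is studied by Wang and Wang \cite{WW} and by Louart and Tan \cite{LT}. Finally, the majorant $G$ used above is given by a classical Hardy operator, and $p^\alpha=(\alpha/(\alpha-1))^\alpha$ is the constant in Hardy's inequality \cite[Theorem~327]{HLP}.

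\appendix
\section{Auxiliary statements and proofs}\label{app}

\begin{lemma}\label{lem}
Let $f\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $f(u)=O(u)$ as $u\to\infty$, and let $X:=f(\EE)$. Then $\li X\ge\hat f$ on $(0,\infty)$. Also, for each $\theta>1$ one has $\li X(u)\le\hat f(\theta u)$ for all $u$ large enough in terms of $\theta$.
\end{lemma}

\begin{proof}
For all $t>0$ and $w\ge0$ we have $\E e^{tX}\ge e^{tf(w)-w}$. So, if $L_X(t)<\infty$, the affine function $w\mapsto(w+L_X(t))/t$ majorizes $f$, and hence $\hat f$. This gives the first claim.

Let $c+mw$ be a supporting line of $\hat f$ at $w=\theta u$, so that $m\ge0$ and $X\le c+m\EE$. If $m=0$, then $\li X(u)\le c=\hat f(\theta u)$. If $m>0$, fix $\tau\in(1/\theta,1)$ and take $t=\tau/m$. Then
\[
\li X(u)\le c+m\,\frac{u-\ln(1-\tau)}\tau\le c+m\theta u
\]
as soon as $(\theta\tau-1)u\ge-\ln(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
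All asymptotic notation refers to $n\to\infty$ with $p$ fixed. We choose $\phi$ so that \eqref{eq:key} is an equality to first order at the optimal staircase. We then show that any violation must lie near that point, where it is excluded by convexity.

\smallskip
\emph{Step 1: the optimal staircase.}
Let $a:=p(p-1)/2$ and $\rho(s):=(1-e^{-ps})/(1-e^{-s})$. The function $\rho$ decreases strictly from $p$ to $1$ on $(0,\infty)$. It is analytic at $0$, with $\rho'(0)=-a$. As $s\to\infty$, both $\rho(s)-1$ and $-\rho'(s)$ are asymptotic to $e^{-s}$.

We have $\La=\sup_{s>0}\rho(s)/\rho(ns)$. For $n\ge2$ this ratio exceeds $1$ and tends to $1$ at both ends, so the supremum is attained at some $\ep>0$. Put $\ell:=n\ep$ and $\delta:=p-\La$. The choice $s=n^{-1/2}$ shows that $\La\to p$, whence $\ep\to0$ and $\ell\to\infty$. The stationarity condition $\rho'(\ep)=n\La\rho'(\ell)$ and the identity $\delta=p-\rho(\ep)+\La(\rho(\ell)-1)$ now give
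\begin{equation}\label{eq:asy}
npe^{-\ell}\to a,\qquad\ell=\ln n+O(1),\qquad n\delta=a(\ell+1)+o(1).
\end{equation}
In particular, $\delta=O(\ep)$ and $\ep^2=o(1/n)$.

\smallskip
\emph{Step 2: the choice of $\phi$.}
Use the variables
\[
\nu:=\frac H{nh},\qquad t:=H-\ell,\qquad\Sigma:=p-\frac VH,\qquad\sigma:=p-\frac vh,
\]
so that $h=(\ell+t)/(n\nu)$. The first condition in \eqref{eq:hyp} is $\Sigma\le\delta$. Equality in the second one means that
\begin{equation}\label{eq:sigma}
\sigma=\Phi(h,z):=p+\frac{\ln(1-z(1-e^{-h}))}h,\quad\text{where}\quad z:=\La\,\frac{1-e^{-(p-\Sigma)H}}{1-e^{-H}} .
\end{equation}
The function $\Phi$ is analytic near $(0,p)$, and there
\[
\Phi(h,z)=p-z-\tfrac12z(z-1)h+O(h^2).
\]
Moreover, wherever it is defined with $h>0$ and $z\ge1$,
\begin{equation}\label{eq:Phi}
\Phi(h,z)\le p-z-\tfrac12z(z-1)h .
\end{equation}
Indeed, $w(h):=-\ln(1-z(1-e^{-h}))$ satisfies $w(0)=0$, $w'\ge w'(0)=z$ and $w''=w'(w'-1)$.

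View $\sigma$ in \eqref{eq:sigma} as a function of $(\nu,t,\Sigma)$. By the definition of $\La$, we have $\sigma(1,t,0)\le0=\sigma(1,0,0)$ for $t$ near $0$. Hence the gradient of $\sigma$ at $(1,0,0)$ has the form $(\eta,0,D)$. Here $\eta=-\ep\,\Phi_h(\ep,\rho(\ep))$ and $D=-\Phi_z(\ep,\rho(\ep))\,\La\ell e^{-p\ell}/(1-e^{-\ell})$, so that
\begin{equation}\label{eq:etaD}
n\eta=a\ell+o(1),\qquad0<D=O(\ell n^{-p})=o(1/n).
\end{equation}

Let $\psi(s):=s^2$ for $s\ge-1/2$ and $\psi(s):=-s-1/4$ for $s\le-1/2$. Define
\[
\phi(s):=\eta+Ds+\psi(s),\qquad c:=1-D .
\]
For large $n$ we have $c>0$, and $\phi$ is convex with minimum $\phi(-D/2)=\eta-D^2/4>0$. After division by $h$, inequality \eqref{eq:key} becomes
\[
R:=\nu\phi(\Sigma)-\eta-\sigma-\psi(\sigma)\ge0 .
\]
If $\Sigma<-\delta$, then raising $\Sigma$ to $-\delta$ preserves \eqref{eq:hyp} and does not increase $R$, because $\delta>D/2$. Also, $\sigma+\psi(\sigma)$ is nondecreasing, so we may raise $\sigma$ until \eqref{eq:sigma} holds. It is thus enough to prove $R\ge0$ when $|\Sigma|\le\delta$ and $\sigma$ is given by \eqref{eq:sigma}.

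\smallskip
\emph{Step 3: localization.}
Suppose that there are such points with $R<0$ along a sequence $n\to\infty$. We show that they satisfy $\nu\to1$ and $t\to0$.

From $R<0$ we get
\begin{equation}\label{eq:low}
\sigma+\psi(\sigma)>\nu(\eta-D^2/4)-\eta>-\eta .
\end{equation}
For large $n$ this forces $\sigma>-1/2$, and then $\sigma\ge-2\eta$. On the other hand, $p-\Sigma\ge\La$, and so, using \eqref{eq:Phi},
\begin{equation}\label{eq:up}
z\ge\La\,\frac{1-e^{-\La H}}{1-e^{-H}}\ge\La,\qquad\sigma\le\delta-(z-\La)-\tfrac12z(z-1)h .
\end{equation}
Hence $\sigma$, $z-\La$ and $h$ are $O(\ep)$. By \eqref{eq:low}, $\nu=O(1)$, and so $H=n\nu h=O(\ell)$.

Since $z-\La\to0$ and $\La\to p>1$, the first part of \eqref{eq:up} forces $H\to\infty$. Together with \eqref{eq:asy}, it then gives $n(z-\La)\ge(a+o(1))e^{-t}$. Combining \eqref{eq:low} and \eqref{eq:up} with \eqref{eq:asy} and \eqref{eq:etaD}, we obtain
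\[
a\ell(\nu-1)\le n\sigma+o(1)\le a(\ell+1)-(a+o(1))e^{-t}-aH/\nu+o(1).
\]
This can be rearranged as
\[
\Big(\sqrt{\ell\nu}-\sqrt{H/\nu}\Big)^2+\frac{2t}{1+\sqrt{H/\ell}}+(1+o(1))e^{-t}\le1+o(1).
\]
The coefficient of $t$ lies between two positive constants, so $t$ is bounded. Thus $H/\ell\to1$, and that coefficient tends to $1$. Since $t+e^{-t}\ge1$, with equality only at $t=0$, both $t$ and the square tend to $0$. Hence $\nu\to1$.

\smallskip
\emph{Step 4: convexity near the staircase.}
Consider the box $|\nu-1|\le1/2$, $|t|\le1$, $|\Sigma|\le\delta$. All estimates in this step are uniform on the box. There $h$, $z-p$ and $\sigma$ are $O(\ep)$. So $\psi(\sigma)=\sigma^2$, and $R$ is smooth. By the choice of $\eta$ and $D$, both $R$ and its gradient vanish at $(1,0,0)$.

The function $h$ does not depend on $\Sigma$, and $z$ does not depend on $\nu$. All their first derivatives are $O(\ep)$, so the product of any two of these is $o(1/n)$. Since $\delta H\to0$, \eqref{eq:asy} gives
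\begin{gather*}
h_{\nu\nu}=\frac{2(\ell+t)}{n\nu^3},\qquad h_{\nu t}=-\frac1{n\nu^2},\qquad h_{tt}=0,\\
z_{tt}=\frac{(a+o(1))e^{-t}}n,\qquad|z_{t\Sigma}|+|z_{\Sigma\Sigma}|=O(\ell^2n^{-p})=o(1/n).
\end{gather*}
The derivatives of $\Phi+\Phi^2$ in $h$ and in $z$ are $-a+o(1)$ and $-1+o(1)$, and its second derivatives are bounded. By the chain rule,
\begin{gather*}
R_{\nu\nu}=\frac{(2a+o(1))\ell}{n\nu^3},\qquad R_{tt}=\frac{(a+o(1))e^{-t}}n,\qquad R_{\Sigma\Sigma}=2\nu+o(1),\\
R_{\nu t}=O(1/n),\qquad R_{\nu\Sigma}=O(\ell/n),\qquad R_{t\Sigma}=o(1/n).
\end{gather*}
The ratio of each off-diagonal entry to the geometric mean of the two corresponding diagonal entries tends to $0$. So, for large $n$, the Hessian of $R$ is positive definite throughout the box, and hence $R\ge0$ there. This contradicts Step~3 and completes the proof.
\end{proof}

\end{document}
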